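# Lower Bounds for Counting Subchains and for Branching in Multichain Policy Evaluation

Claude

*Autonomous unpublished manuscript*

Federgruen and Spreen evaluate a multichain policy without listing its subchains, by means of reaching sets and zero tests on pivots. We ask how much of this remaining case analysis can be removed. Let the policy have $N$ states and $n$ subchains. In exact arithmetic, $\lceil\log_2N\rceil$ sign tests are necessary and sufficient, and none is needed if $n$ is known. In the standard model of rounding, with arbitrarily small transition probabilities allowed, knowing $n$ is of little help. For $\sqrt N\le n\le N/2$, a procedure without tests needs at least $\exp(N^{1/2-o(1)})$ operations to approximate the gain to any nontrivial accuracy. For $n=\lfloor N/2\rfloor$, a polynomial-time procedure needs $\log_2N-O(\log\log N)$ tests, and $\log_2N+O(\log\log N)$ suffice. The lower bounds under rounding rest on a new lower bound for monotone Boolean circuits that count subchains.

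(DYNAMIC PROGRAMMING–MARKOV, FINITE STATE; COMPUTATIONAL COMPLEXITY)

## 1. Introduction and Summary

Fix a stationary policy of a Markov renewal program on $\Omega=\{1,\dots,N\}$. Its data are a stochastic matrix $P$, a reward vector $q$, and the matrix $H$ with $H_{ij}=P_{ij}\tau_{ij}$, where the holding times $\tau_{ij}$ are positive. To evaluate the policy is to solve

$$g=Pg,\tag{1}$$
$$v=q-Hg+Pv.\tag{2}$$

The gain $g$ is unique, and $v$ has one free constant for each subchain (Denardo and Fox [11]).

A *network* $G$ is a set of arcs $(i,j)$ with $i\ne j$. The network of $P$ consists of the arcs with $P_{ij}>0$. A set of states is *closed* if no arc leaves it. The *subchains* are the minimal nonempty closed sets, and $n(G)$ is their number. Adding arcs cannot increase $n(G)$. The *reaching set* of a set of states consists of all states with a path into it.

Policy iteration terminates if the free constants obey *Rule A* of Schweitzer and Federgruen [22]: policies that coincide on a common subchain receive the same values there. The classical implementations first list the subchains, for instance by the method of Fox and Landi [14]. Federgruen and Spreen [12] dispense with this list (see also Spreen [24]). They prevent cycling with two reaching set computations, and they let Gaussian elimination discover the number of subchains and a set $\theta$ of free components. Their method still distinguishes cases, since it makes a zero test for every pivot.

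We study how far this case analysis can be reduced. The following definitions make the question precise.

A *procedure* is a finite rooted tree with three kinds of nodes. An arithmetic node applies $+,-,\times$ or $/$ to two operands. An operand is an entry of the data, a real constant, or the result of an earlier node on the path. A *test* branches two ways according to the sign (positive, zero or negative) of an operand. A leaf names the operands to be output. The *time* is the largest number of nodes on a path, and the *number of tests* is the largest number of tests on a path. Division by zero must never occur on the data for which the procedure is intended.

Let $\mathcal D(N,n)$ be the class of data with exactly $n$ subchains, $H=P$ and $q\in[0,1]^N$. Let $\mathcal D(N)$ be the union over $n$. On these classes $g\in[0,1]^N$, so the constant output $1/2$ has error at most $1/2$. A procedure is *stable* on a class if there are $u\in(0,1)$ and $\gamma<1/2$ with the following property:

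> For all data in the class, if each arithmetic result is multiplied by an arbitrary factor in $[1-u,1+u]$, then no division by zero occurs and every $g_i$ is returned with error at most $\gamma$.

The precision $u$ may depend on $N$ and on the procedure, but not on the data. Finally, a *monotone circuit* is built from two-input AND and OR gates, the constants 0 and 1, and the indicators of the arcs.

The nearest earlier bounds concern other problems. Jerrum and Snir [16] showed that the directed spanning tree polynomial, which underlies stationary distributions, needs exponentially many additions and multiplications. That obstacle disappears once division is allowed [13], [15], and our procedures may use all four operations. Exponential monotone bounds for easily computed Boolean functions go back to Tardos [25], and Cavalar et al. [8] obtained them for matching and odd factors. In contrast, reaching sets and the number of communicating classes have monotone circuits of polynomial size. We know of no earlier superpolynomial bound for the number of subchains, and of no earlier lower bound on branching in policy evaluation.

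Our results are as follows. In (b) and (c), $N$ is large, $\ln^2N\le n\le N/2$, $c>0$ is an absolute constant, and

$$n^*=\min\{n,(N/\ln N)^{1/2}\}.$$

(a) In exact arithmetic, evaluation can be done in polynomial time without tests if $n$ is known. Otherwise $\lceil\log_2N\rceil$ tests are necessary and sufficient (§2). This elementary result serves as the benchmark.

(b) A monotone circuit that decides whether $n(G)\le n$ needs $\exp(cn^*/\ln^2n^*)$ gates, even if reaching sets are available at unit cost (§3).

(c) A stable procedure for $\mathcal D(N,n)$ without tests needs time $\exp(cn^*/\ln^2n^*)$. A stable procedure with polynomial time needs $\log_2n-13\log_2\ln N$ tests (§4).

(d) There is a stable procedure for $\mathcal D(N,n)$ with no tests and time $O(N^3\binom Nn)$. There is a stable polynomial-time procedure for $\mathcal D(N)$ with $\lceil\log_2(N(2+\ln N))\rceil$ tests (§5).

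Thus, for $\ln^2N\le n\le(N/\ln N)^{1/2}$, trying every candidate for $\theta$ is optimal among stable procedures without tests, up to a factor $O(\ln^3N)$ in the exponent. For $n=\lfloor N/2\rfloor$, knowing $n$ removes all tests in exact arithmetic, but saves a stable polynomial-time procedure only $O(\log\log N)$ of them.

These bounds do not restrict the running time of methods that branch freely, such as [12]. The proof of (c) lets positive transition probabilities tend to zero, so it does not cover methods whose time or precision depends on the smallest of them.

## 2. Evaluation in Exact Arithmetic

Part (a) below is an application of the Laurent expansions of Miller and Veinott [20] and Denardo [10]. For unit holding times, a formula for $g$ that depends only on $n$ also follows from the Markov chain tree theorem [18]. Part (b) counts branches through discontinuities, in the spirit of Smale [23].

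**THEOREM 1.** (a) *For each $n$, a polynomial-time procedure without tests solves* (1), (2) *for all data with $n$ subchains, and its solution obeys Rule A. If $n$ is unknown, $\lceil\log_2N\rceil$ tests suffice.*

(b) *A procedure that, in exact arithmetic, returns $g$ on $\mathcal D(N)$ with error at most $\gamma<1/2$ makes at least $\lceil\log_2N\rceil$ tests.*

PROOF. (a) Let $A(\varepsilon)=I-P+\varepsilon H$. Choose invertible matrices $E,F$ with $E(I-P)F=\operatorname{diag}(I_{N-n},0)$. Uniqueness of the gain for $q=0$ says that no nonzero $y$ in the kernel of $I-P$ has $Hy$ in the range of $I-P$. Hence the lower right $n\times n$ block of $EHF$ is nonsingular. By taking the Schur complement, we see that $\det A(\varepsilon)=\sum_j\Delta_j\varepsilon^j$ vanishes to order exactly $n$, and that $A(\varepsilon)^{-1}$ has a simple pole at 0.

Write $A(\varepsilon)^{-1}q=g/\varepsilon+v+O(\varepsilon)$. Multiplying by $A(\varepsilon)$ and comparing coefficients gives (1), (2). If $\operatorname{adj}(A(\varepsilon))q=\sum_ja_j\varepsilon^j$, then

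$$g=a_{n-1}/\Delta_n,\qquad v=(a_n-\Delta_{n+1}g)/\Delta_n.$$

All $\Delta_j$ and $a_j$ can be computed in polynomial time, without tests or divisions, by applying the determinant algorithm of Berkowitz [7] to matrices with polynomial entries. On a subchain, $A(\varepsilon)^{-1}q$ depends only on the data of that subchain, so Rule A holds. Finally, $n\le j$ if and only if $\Delta_1^2+\dots+\Delta_j^2>0$, so $n$ can be found by binary search.

(b) Let state 1 be absorbing with reward 0. Let each state $i\ge2$ have reward 1, move to state 1 with probability $x_i$, and otherwise stay. Then $g_i=1$ if $x_i=0$, and $g_i=0$ otherwise.

Choose successively points $x^{(1)},\dots,x^{(N)}$ and open sets $O_1\supseteq\dots\supseteq O_N$, with $x^{(j)}\in O_j$, as follows. The positive coordinates of $x^{(j)}$ are exactly $2,\dots,j$. On $O_j$, the rational functions computed along the path of $x^{(j)}$ are defined and differ from their values at $x^{(j)}$ by less than $1-2\gamma$.

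If $l>j$, output $l$ is at least $1-\gamma$ at $x^{(j)}$ and at most $\gamma$ at $x^{(l)}\in O_j$. The two points therefore reach different leaves, and there are at least $N$ leaves. Q.E.D.

## 3. Counting Subchains by Monotone Circuits

Throughout this section $k$ is a sufficiently large integer, and

$$s=\lceil\log_2k\rceil,\qquad b=2k^2s,\qquad m=\binom bs,\qquad \rho=\frac m{8k}.$$

We first work on a *block* of $b$ states. A *cell* is a set of $s$ states. An *$\ell$-packing* is a set of $\ell$ pairwise disjoint cells. For a nonempty packing $M$, let $G(M)$ contain all arcs of the block except those leaving a cell of $M$. The subchains of $G(M)$ are the cells of $M$, and no other cell is closed.

We compare two random networks.

* The *forest* $X$ has $k$ distinct roots, chosen uniformly. Roots have no outgoing arcs. Every other state has a single arc, to a root chosen uniformly and independently, and is called a *child* of that root. Thus $n(X)=k$.
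* The network $Z$ is $G(M^*)$ for a uniform $(k+1)$-packing $M^*$. Thus $n(Z)=k+1$.

A uniform cell meets a given set of $ks$ states with probability at most $ks^2/b=s/(2k)$. Hence every $\ell$-packing $M$ satisfies

$$\Pr[M\subseteq M^*]\le\left(\frac{k+1}{\binom{b-ks}s}\right)^{\ell}\le\left(\frac{2k}m\right)^\ell=(4\rho)^{-\ell}.\tag{3}$$

A family of $\ell$-element sets is *$r$-spread* if it has at least $r^\ell$ members and every nonempty set $T$ lies in at most $r^{\ell-|T|}$ of them. We use the following estimate. It originates with Alweiss et al. [1], was sharpened by Rao and by Tao, and is stated in this form in [4, Theorem 3].

**LEMMA 1.** *There is a constant $B\ge1$ with the following property. Let $\ell\ge2$, $0<p,\varepsilon\le1/2$ and $r\ge Bp^{-1}\ln(\ell/\varepsilon)$. Select each element of a finite set independently with probability $p$. For any $r$-spread family of $\ell$-element subsets, the selection contains a member of the family with probability greater than $1-\varepsilon$.*

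The closed cells of $X$ are far from independent, because each must contain one of only $k$ roots. The main step is to show that they nevertheless behave at least as well as a constant multiple of $k^2$ independent cells.

**LEMMA 2.** *There is a constant $c_1>0$ with the following property. Let $\mathcal F$ be a $\rho$-spread family of $\ell$-packings, where $1\le\ell\le k/48$. With probability at least $1-e^{-c_1k}$, some member of $\mathcal F$ has all its cells closed in $X$.*

PROOF. Choose states $r_1,\dots,r_k$ uniformly and independently, and give each state an independent uniform label in $\{1,\dots,k\}$. Say that the index $a$ *offers* the cell $C$ if $r_a\in C$ and all other states of $C$ have label $a$. Call the outcome a *success* if the cells of some member of $\mathcal F$ are offered by distinct indices.

The $r_a$ are distinct with probability at least $1/2$. Given this event, take them as roots and join each other state with label $a$ to $r_a$. The result is distributed as $X$, and every offered cell is closed in it. It therefore suffices to bound the unconditional probability of failure by $e^{-\Omega(k)}$. We change the experiment twice, one coordinate at a time, as in McDiarmid [19]. Neither change increases the probability of success.

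*Step 1: independent labels.* Replace the label of a state $i$ by a random set of labels, containing each label independently with probability $1/k$. Fix all other random choices. The cells of a packing are disjoint, so a witness of success uses at most one label of $i$. Hence either success is certain, or it occurs exactly when $i$ has a label in some set $A$. In the latter case its probability changes from $|A|/k$ to $1-(1-1/k)^{|A|}\le|A|/k$.

Make this replacement for every state, and let $T_a$ be the set of states with label $a$. The pairs $(r_a,T_a)$ are now independent.

*Step 2: the offers of one index.* Let $\mathcal A$ be any set of $\alpha m$ cells, with $\alpha>0$. We claim that

$$\Pr[a\text{ offers a cell of }\mathcal A]\ge\tfrac1{12}\min\{1,k\alpha\}.\tag{4}$$

The size of $T_a\setminus\{r_a\}$ is binomial with mean $2ks-1/k$. It is therefore at least $ks$ with probability at least $1/2$. Condition on this event, and choose uniformly a set $W$ of $ks$ states with $r_a\in W\subseteq T_a\cup\{r_a\}$. By symmetry, $W$ is a uniform set of $ks$ states and $r_a$ is uniform in $W$.

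Let $x(W)$ be the fraction of $W$ covered by the cells of $\mathcal A$ that lie in $W$. If $r_a$ is covered, then $a$ offers a cell of $\mathcal A$. So the left side of (4) is at least $\frac12\mathbf Ex(W)$.

Partition $W$ uniformly into $k$ cells, and let $J$ count those in $\mathcal A$. Given $W$, each of the $k$ cells lies in the covered part with probability at most $x^s$. Since $k\le2^s$,

$$\Pr[J>0\mid W]\le\min\{1,kx^s\}\le\min\{1,(2x)^s\}\le2x.$$

On the other hand, $\mathbf EJ=k\alpha$. Two cells of the partition are distributed as two independent uniform cells conditioned to be disjoint, and this condition has probability at least $1/2$. Hence $\mathbf EJ^2\le k\alpha+2(k\alpha)^2$. By the Cauchy–Schwarz inequality,

$$\Pr[J>0]\ge\frac{k\alpha}{1+2k\alpha}\ge\tfrac13\min\{1,k\alpha\}.$$

These estimates together give (4).

*Step 3: independent offers.* Replace the offers of an index $a$ as follows. With probability $1/12$ the index is *live*, and it then offers each cell independently with probability $p=k/m$. Otherwise it offers nothing. The probability that it offers a cell of $\mathcal A$ is now at most the right side of (4).

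A witness of success uses at most one offer of $a$. Given the offers of all other indices, either success is certain, or it occurs exactly when $a$ offers a cell of some set $\mathcal A$. So the replacement does not increase the probability of success. Make it for every index.

*Step 4: application of Lemma 1.* By the Chernoff bound, the number $h$ of live indices is at least $k/24$, except with probability $e^{-k/96}$. Fix such a set of live indices. Each pair (cell, live index) is now selected independently with probability $p$.

Let $\mathcal F'$ consist of all sets of pairs obtained by assigning distinct live indices to the cells of a member of $\mathcal F$. (A similar lifting is used in [5].) Put

$$\eta=[h(h-1)\cdots(h-\ell+1)]^{1/\ell}\ge k/48.$$

Then $|\mathcal F'|\ge(\rho\eta)^\ell$. A set of $j\ge1$ pairs lies in at most

$$\rho^{\ell-j}(h-j)\cdots(h-\ell+1)\le(\rho\eta)^{\ell-j}$$

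members of $\mathcal F'$. Thus $\mathcal F'$ is $\rho\eta$-spread, and $p\rho\eta\ge k/384$. For $\ell\ge2$, Lemma 1 bounds the probability of failure by $ke^{-k/(384B)}$. For $\ell=1$ it is at most $(1-p)^{\rho\eta}\le e^{-k/384}$. Q.E.D.

We next apply the approximation method of Razborov [21], arranged as in [8].

**LEMMA 3.** *There is a constant $c_2>0$ such that no monotone circuit $F$ with at most $\Lambda(k)=\exp(c_2k/\ln^2k)$ gates satisfies both $\Pr[F(X)=1]\ge1/2$ and $\Pr[F(Z)=0]\ge1/2$.*

PROOF. Put $w=\lfloor c_1k/(4s\ln b)\rfloor$. Then $w$ has order $k/\ln^2k$, and $2w\le k/48$. For a family $\mathcal F$ of packings, let $f_{\mathcal F}(G)=1$ if some member has all its cells closed in $G$, and let $f_{\mathcal F}(G)=0$ otherwise. Call $\mathcal F$ *thin* if it has at most $\rho^\ell$ members of size $\ell$ for every $\ell\ge1$.

We *reduce* a family of packings of size at most $2w$ as follows. Suppose that it has more than $\rho^\ell$ members of some size $\ell\ge1$. Take a maximal packing $K$ contained in more than $\rho^{\ell-|K|}$ of these members. Such a $K$ exists because the empty packing qualifies, and $|K|<\ell$. By maximality, the sets $M\setminus K$, for the members $M\supseteq K$ of size $\ell$, form a $\rho$-spread family. Replace these members by $K$. This can only increase $f_{\mathcal F}$, and by Lemma 2 it changes $f_{\mathcal F}(X)$ with probability at most $e^{-c_1k}$.

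Each replacement lowers the number of members. So the family is thin after at most $(m+1)^{2w}\le b^{2sw}\le e^{c_1k/2}$ replacements. Now delete all members of size greater than $w$. This can only decrease $f_{\mathcal F}$, and by (3) it changes $f_{\mathcal F}(Z)$ with probability at most $\sum_{\ell>w}4^{-\ell}\le4^{-w}$. In all, a reduction increases the value at $X$ with probability at most $e^{-c_1k/2}$, and decreases the value at $Z$ with probability at most $4^{-w}$.

By De Morgan's laws, $1-F$ is computed by a circuit of the same size, with AND and OR gates, whose inputs state that an arc is absent. We attach a family to every input and gate of this circuit.

* The constants 0 and 1 receive $\emptyset$ and $\{\emptyset\}$.
* The input "$(i,j)$ is absent" receives the reduction of $\{\{C\}:i\in C,\ j\notin C\}$.
* An OR gate receives the reduction of the union of its two families.
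* An AND gate receives the reduction of the family of those unions $M\cup M'$, one term from each of its two families, that are packings.

Before reduction, each of these rules gives exactly the value of the input, or of the gate applied to its two approximating functions, at $Z$. At $X$ it gives at most that value. Let $\mathcal F$ be the family at the output. By induction and a union bound, each of the inequalities

$$f_{\mathcal F}(X)\le1-F(X),\qquad f_{\mathcal F}(Z)\ge1-F(Z)$$

fails with probability at most $(\Lambda(k)+b^2)\max\{e^{-c_1k/2},4^{-w}\}$. This is below $1/10$ if $c_2$ is small enough.

If $\emptyset\in\mathcal F$, the first inequality gives $\Pr[F(X)=1]<1/10$. Otherwise (3) gives $\Pr[f_{\mathcal F}(Z)=1]\le\sum_{\ell\ge1}4^{-\ell}=1/3$, and the second inequality gives $\Pr[F(Z)=0]<1/2$. Q.E.D.

We now return to $\Omega$. Let $t\ge1$, $tk\le n\le N/2$ and $tb\le N/2$. A *layout* reserves $t$ disjoint blocks of $b$ states. Of the remaining states, $n-tk$ have no outgoing arcs, and each of the others has one fixed arc into the first block. If the blocks carry networks $G_1,\dots,G_t$, the whole network has $n+\sum_j(n(G_j)-k)$ subchains.

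**THEOREM 2.** *There is a constant $c>0$ such that, for large $N$ and $\ln^2N\le n\le N/2$, every monotone circuit deciding whether $n(G)\le n$ has at least $\exp(cn^*/\ln^2n^*)$ gates. This remains true if finding the reaching set in $G$ of a previously computed set counts as one gate.*

PROOF. Take $k=\lfloor n^*/2\rfloor$, so that $b\le N/2$, and use a layout with one block. Once the arcs outside the block are fixed, the circuit has value 1 at $X$ and value 0 at $Z$. By Lemma 3 it has more than $\Lambda(k)$ gates. A reaching set can be computed with $O(N^3)$ ordinary gates. This factor is absorbed by decreasing $c$, because $n^*\ge\ln^2N$ implies $\ln N=o(n^*/\ln^2n^*)$. Q.E.D.

Note that $n(G)\le n$ exactly when some set of $n$ states has reaching set $\Omega$. Hence $O(N^3\binom Nn)$ gates suffice.

To handle procedures with tests we need a version for circuits with several outputs. Call $(G,G')$ a *critical pair* if

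* $G\subseteq G'$ and $n(G)=n+1$, and
* $G$ has distinct subchains $C,C',C''$ such that $G'$ contains an arc from $C$ to $C'$ and an arc from $C$ to $C''$.

An output *separates* the pair if it has value 0 at $G$ and value 1 at $G'$.

Covering such pairs by monotone functions is an idea of Amano and Maruoka [2], from the study of circuits with few negations. For that problem, Andrades [3] uses a telescoping argument like the last step below, and Kardeş [17] proves a bound of the same form as our Theorem 3(b).

**LEMMA 4.** *Suppose that a layout with $t$ blocks exists. Let a monotone circuit have $L$ outputs and at most $\Lambda(k)-L$ gates. If every critical pair is separated by some output, then $L\ge t/(4b^2)$.*

PROOF. Let $X'$ be the forest $X$ conditioned on every root having at least $s$ children. By the Chernoff bound this condition has probability $1-o(1)$. For each root, form a cell from the root and $s-1$ of its children, chosen uniformly. Let $M$ be the resulting $k$-packing, and put $Y=G(M)$. By symmetry $M$ is uniform, so adding a uniform cell disjoint from those of $M$ produces a copy of $Z$. We have $X'\subseteq Y$, $Z\subseteq Y$ and $n(X')=n(Y)=k$.

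Select one block, and fix networks with $k$ subchains in all the others. Let $\varphi$ be the vector of outputs, as a function of the network in the selected block. We claim that

$$\Pr[\varphi(X')\ne\varphi(Y)]\ge\delta,\qquad\text{where }\delta=1/(4b^2).\tag{5}$$

Suppose not. The law of $(X',Y)$ is invariant under permutations of the block. Hence it has a value $(X_0,Y_0)$ such that $\Pr[\varphi(\lambda X_0)\ne\varphi(\lambda Y_0)]<\delta$ for a uniform permutation $\lambda$. If a transposition $\sigma$ fixes $X_0$ or fixes $Y_0$, it follows that

$$\Pr[\varphi(\lambda\sigma Y_0)\ne\varphi(\lambda Y_0)]\le2\delta.$$

Such transpositions include the exchange of two states in one cell, of two children of one root, and of two states outside all the cells. Every root has a child outside its cell, so these exchanges form a connected graph on the block. Every permutation $\mu$ is therefore a product of at most $b^2/2$ of them. (Move the required state to an end vertex of a spanning tree, delete that vertex, and repeat.) Thus

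$$\Pr[\varphi(\lambda\mu Y_0)\ne\varphi(\lambda Y_0)]\le b^2\delta=1/4.$$

For uniform $\mu$, the networks $\lambda\mu Y_0$ and $\lambda Y_0$ are independent copies of $Y$. So some vector $z$ has $\Pr[\varphi(Y)=z]\ge3/4$.

Let $F$ be the AND of the outputs $i$ with $z_i=1$. Placing $Z$ and $Y$ in the selected block gives a critical pair, so $\varphi(Y)=z$ implies $F(Z)=0$. Also $\Pr[F(X')=1]\ge3/4-\delta$, and hence $\Pr[F(X)=1]\ge1/2$. This contradicts Lemma 3 and proves (5).

Now draw independent copies $(X'_j,Y_j)$ for the $t$ blocks. Let $G^{(j)}$ carry $Y_i$ in each block $i\le j$ and $X'_i$ in each block $i>j$. Then $G^{(0)}\subseteq\dots\subseteq G^{(t)}$, so each output changes at most once along this sequence. By (5), the expected number of steps at which some output changes is at least $t\delta$. Hence $L\ge t\delta$. Q.E.D.

## 4. Evaluation in Rounded Arithmetic

As in Demmel, Dumitriu and Holtz [9], we treat rounding errors as independent variables. They rule out cancellation between computed quantities. As a result, the zero patterns of a stable procedure are described by a monotone circuit, even when the procedure subtracts.

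**LEMMA 5.** *Let a procedure with $S$ nodes and $L$ leaves be stable on $\mathcal D(N,n)$, where $N\ge2$.*

(a) *Some monotone circuit with at most $2NS$ gates and $2L-1$ outputs separates every critical pair.*

(b) *If $L=1$, its output has value 1 on every network with $n$ subchains.*

PROOF. Introduce variables $x_{ij}$ for $i\ne j$, variables $q_i$, and a variable $e_\nu$ for each arithmetic node $\nu$. Put $P_{ij}=H_{ij}=x_{ij}$ and $P_{ii}=H_{ii}=1-\sum_{j\ne i}x_{ij}$.

We attach a pair of polynomials $(U,V)$ to each operand. For an entry of the data or a constant, $U$ is its value and $V=1$. A node $\nu$ with operands $(U_1,V_1)$ and $(U_2,V_2)$ receives

$$\begin{aligned}
&\big((1+e_\nu)(U_1V_2\pm U_2V_1),\ V_1V_2\big)&&\text{for }\pm,\\
&\big((1+e_\nu)U_1U_2,\ V_1V_2\big)&&\text{for }\times,\\
&\big((1+e_\nu)U_1V_2,\ V_1U_2\big)&&\text{for }/.
\end{aligned}\tag{6}$$

In a run without division by zero, every operand on the path has $V\ne0$ and computed value $U/V$.

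For a polynomial $U$, let $[U](G)=1$ if $U$ remains a nonzero polynomial after setting $x_{ij}=0$ for all $(i,j)\notin G$. Let $[U](G)=0$ otherwise. Clearly $[UU']=[U]\wedge[U']$. For the expression $U_1V_2\pm U_2V_1$ there are three cases.

(i) Both operands are data or constants. The expression is affine and involves at most $2N-2$ of the $x_{ij}$. Its bracket is a constant or an OR of that many arc indicators.

(ii) Both operands are the same node. The expression is $0$ or $2U_1V_1$.

(iii) In the remaining case, let $\mu$ be the last computed of the operands. Up to signs, the expression is $(1+e_\mu)A+A'$, where neither $A$ nor $A'$ involves $e_\mu$. It vanishes identically only if both $A$ and $A'$ do. So its bracket is $[U_1V_2]\vee[U_2V_1]$.

Now list one polynomial for each test and one for each leaf. For a test, take the product $UV$ of the tested operand. For a leaf, take the product of the denominators $V$ of the $N$ gain outputs. There are $2L-1$ listed polynomials. By the rules above, a monotone circuit with at most $2N$ gates per node computes all their brackets.

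Part (b) follows at once. Every network with $n$ subchains is the network of some data in $\mathcal D(N,n)$, and the denominators do not vanish at those data.

For (a), suppose that no output separates the critical pair $(G,G')$, with subchains $C,C',C''$. Let $u,\gamma$ be as in the definition of stability, and put $\beta=(1/2-\gamma)/2$. Consider the points $(x,q,e)$ such that

* $x_{ij}>0$ on $G$, $x_{ij}=0$ off $G$, and $\sum_{j\ne i}x_{ij}<1$ for all $i$;
* $0<q_i<\beta$ on $C'$, and $1-\beta<q_i<1$ elsewhere;
* $|e_\nu|<u$ for all $\nu$.

These points form a nonempty open subset of the subspace on which $x$ vanishes off $G$. We can therefore choose one of them, $z$, at which every listed polynomial $W$ with $[W](G)=1$ is nonzero. Every other listed polynomial has $[W](G')=0$, by assumption.

Obtain $z'(\varepsilon)$ from $z$ by giving probability $\varepsilon$ to the arc of $G'$ from $C$ to $C'$. Obtain $z''(\varepsilon)$ in the same way from the arc to $C''$. For small $\varepsilon>0$, both points describe data in $\mathcal D(N,n)$ together with admissible rounding errors. At both, every listed polynomial has the same sign as at $z$. This holds by continuity if it is nonzero at $z$, and because $[W](G')=0$ otherwise.

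All these runs therefore pass the tests in the same way and reach one leaf. The polynomial of that leaf is nonzero at $z'(\varepsilon)$, and hence at $z$. Consequently the outputs at $z'(\varepsilon)$ and $z''(\varepsilon)$ have a common limit as $\varepsilon\to0$.

A state of $C$ is absorbed in $C'$ at $z'(\varepsilon)$, so its gain there is below $\beta$. At $z''(\varepsilon)$ it is absorbed in $C''$, and its gain exceeds $1-\beta$. Stability now gives $1-2\beta\le2\gamma$, which contradicts $\gamma<1/2$. Q.E.D.

**THEOREM 3.** *Let $\ln^2N\le n\le N/2$.*

(a) *There is an absolute constant $c>0$ such that, for large $N$, every stable procedure for $\mathcal D(N,n)$ without tests takes time at least $\exp(cn^*/\ln^2n^*)$.*

(b) *For each fixed $a$ and large $N$, every stable procedure for $\mathcal D(N,n)$ with time at most $N^a$ makes at least $\log_2n-13\log_2\ln N$ tests.*

PROOF. (a) Take $k=\lfloor n^*/2\rfloor$ and a layout with one block. Let $F$ be the circuit of Lemma 5. By part (b) of that lemma, $F=1$ when the block carries $X$. When the block carries $Z$, the network is the first member of a critical pair, so $F=0$. Lemma 3 gives $2NS>\Lambda(k)$, and the factor $2N$ is absorbed as in Theorem 2.

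(b) We may assume that there are fewer than $\log_2n$ tests. Then $L<n$ and $S\le N^{a+1}$. Take $k=\lceil\ln^2N\rceil$. For large $N$ we have $2NS+2L\le\Lambda(k)$ and $16b^3\le\ln^{13}N$.

If $n<b$, the asserted bound is negative. Otherwise there is a layout with $t=\lfloor n/b\rfloor\ge n/(2b)$ blocks. Lemmas 4 and 5 give $2L\ge t/(4b^2)$, so

$$L\ge n/(16b^3)\ge n/\ln^{13}N.$$

The number of tests is at least $\log_2L$. Q.E.D.

EXAMPLE. Let states 1 and 2 be absorbing, with rewards 0 and 1. Let state 3 move to them with probabilities $x$ and $y$, and otherwise stay. If $n=2$ is known, then $g_3=y/(x+y)$ is a stable formula. The bracket of its denominator is "arc $(3,1)$ or arc $(3,2)$ is present", which is exactly the statement $n(G)\le2$ for these networks. In Theorem 1 the same part is played by $\Delta_n$, whose fast computation relies on exact cancellation.

## 5. Two Subtraction-Free Procedures

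Suppose that a procedure uses only nonnegative data and constants and never subtracts. Rounding with $u<1$ then changes no sign, and hence no path. It multiplies each output by a factor that tends to 1, uniformly in the data, as $u\to0$. If such a procedure computes $g$ exactly, it is therefore stable, with any prescribed $\gamma>0$. The two procedures below are of this kind. They are meant to gauge Theorem 3, not for practical use.

Both use the elimination scheme of Grassmann, Taksar and Heyman [15]. Suppose that the indicator vector $\chi$ of a set $\theta$, and the indicator vector $\bar\chi$ of its complement, are available as operands.

*Elimination for a given set $\theta$*

*Step 1.* Put $Q_{ij}=P_{ij}\bar\chi_j$ and $d=P\chi$. For $f\ge0$, write the system $(I-Q)y=f$ as

$$\Big(d_i+\sum_{j\ne i}Q_{ij}\Big)y_i=f_i+\sum_{j\ne i}Q_{ij}y_j.$$

Eliminating $y_l$, with pivot $p_l=d_l+\sum_{j\ne l}Q_{lj}$, leaves a system of the same form. The quantities $Q_{ij}$, $d_i$ and $f_i$ increase by $Q_{il}/p_l$ times $Q_{lj}$, $d_l$ and $f_l$ respectively. Neither this nor back substitution requires a subtraction.

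*Step 2.* Solve $(I-Q)y=q$ and $(I-Q)y'=\mathbf 1$ in this way.

*Step 3.* Solve $(I-Q)g=f$, where $f_i=\sum_jP_{ij}\chi_jy_j/y'_j$.

This takes $O(N^3)$ operations and no tests. If $\theta$ misses a subchain, then $I-Q$ is singular and a division by zero occurs. If $\theta$ consists of one state from each subchain, all pivots are positive. In that case $y$ and $y'$ are the expected reward and time until the next visit to $\theta$. Thus $y_j/y'_j$ is the gain of $j\in\theta$, and Step 3 returns the gain of every state.

Part (b) below adapts the pseudo-complements of Berkowitz [6].

**THEOREM 4.** (a) *There is a stable procedure for $\mathcal D(N,n)$ with no tests and time $O(N^3\binom Nn)$.*

(b) *There is a stable polynomial-time procedure for $\mathcal D(N)$ with at most $\lceil\log_2(N(2+\ln N))\rceil$ tests.*

PROOF. (a) Run the elimination for every set $\theta$ of $n$ states. Represent each number by a pair $(U,V)$ as in (6), with $e=0$, so that no division is performed. Let $(U_{\theta i},V_{\theta i})$ represent the $i$th result, and let $B_\theta$ be the product of all the denominators formed.

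If $\theta$ misses a subchain, then $B_\theta=0$. Otherwise $\theta$ consists of one state from each subchain, $B_\theta>0$, and $U_{\theta i}/V_{\theta i}=g_i$. Hence

$$g_i=\sum_\theta B_\theta U_{\theta i}\Big/\sum_\theta B_\theta V_{\theta i}.$$

(b) Represent truth by a positive number and falsity by zero. Products and sums then evaluate any monotone circuit on the network $G$ of $P$, without tests. Reachability and threshold functions have monotone circuits of polynomial size.

Let $A(i)$ be the set of states reachable from $i$, including $i$. Let $N_h$ be the number of states with $|A(i)|\le h$, and define

$$\Psi(G)=(\text{number of communicating classes})+\sum_{h=1}^N\lfloor N_h/h\rfloor.$$

This is the number of false statements in the following list:

* "$i$ communicates with a smaller state", for $i\in\Omega$;
* "more than $N-jh$ states $i$ have $|A(i)|>h$", for $j,h\ge1$ with $jh\le N$.

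The list has at most $N(2+\ln N)$ statements, and each has a monotone circuit of polynomial size. So does the statement $\Psi(G)<\psi$, for every fixed $\psi$. Since $\Psi(G)\ge1$, binary search finds $\psi=\Psi(G)$ within the stated number of tests. No further test is made.

For a set $E$ of arcs, let $D(E)$ be the statement $\Psi(G\cup E)<\psi$. It too has a monotone circuit of polynomial size. It has three properties.

(i) $D(E)$ is false if adding $E$ does not change reachability.

(ii) $D(\{(i,j),(j,i)\})$ is true exactly when $i$ and $j$ do not communicate.

(iii) $D(\{(i,j)\})$ is true if $i$ lies in a subchain and $j$ lies outside it. Indeed, if the subchain has $h$ states, the new arc lowers $N_h$ by at least $h$, and no term of $\Psi$ increases.

By (ii), both "$i$ and $j$ communicate" and its negation can be evaluated. State $i$ is transient exactly when some $j\in A(i)$ does not communicate with it. By (i) and (iii), it is recurrent exactly when every $j\ne i$ either communicates with $i$ or satisfies $D(\{(i,j)\})$.

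Let $\theta$ consist of the smallest state of each subchain. Then $i\in\theta$ means that $i$ is recurrent and communicates with no smaller state. Likewise, $i\notin\theta$ means that $i$ is transient or communicates with a smaller state. Evaluate these two statements as numbers $a_i$ and $\bar a_i$. Exactly one of them is positive, so

$$\chi_i=a_i/(a_i+\bar a_i),\qquad\bar\chi_i=\bar a_i/(a_i+\bar a_i).$$

One elimination now gives $g$. Q.E.D.
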